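# A Short Proof of Tractability for Unary Propositional Planning on Polytrees of Bounded Indegree

Claude

*Autonomous unpublished manuscript*

## Abstract

Brafman and Domshlak showed that propositional planning with unary operators takes polynomial time when the causal graph is a polytree of bounded indegree. Their proof computes a schedule for each variable, passes these schedules to a partial-order planner, and then shows that the resulting plan has no threats and no cyclic ordering constraints. We give a self-contained proof in which this second stage disappears. We delete a sink of the causal graph, solve the remaining subtrees recursively, and interleave their plans so that the sink changes its value as often as possible, up to a fixed cap. The subtrees share no variables, so their plans cannot interfere. For $n$ variables and a fixed indegree bound $\kappa\ge 1$, the algorithm takes $O(n^{\kappa+2})$ time after reading its input, compared with the original bound of $O(n^{2\kappa+3})$.

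## 1. Introduction

A planner must find a sequence of operators that leads from an initial state to a goal. For propositional variables, deciding whether such a sequence exists is PSPACE-complete, even if every operator is *unary*, that is, changes just one variable (Bylander, 1994). One way to obtain tractable cases is to restrict the *causal graph*, which records the variables on which each change depends.

The main positive result of Brafman and Domshlak (2003) is of this kind. It states that plan existence and plan generation are polynomial for binary variables and unary operators, provided that the causal graph is a polytree of bounded indegree. Operators need not be reversible, and the goal may be partial.

Their proof has two stages. The first determines how often each variable can change, given how often its parents can. The second shows that the schedules found for the individual variables fit together into one plan. The second stage takes most of the proving, because a variable with several children appears in several schedules.

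We avoid that stage by carrying a complete plan through an induction. Deleting a sink from a polytree puts each of its parents in a different subtree, and each subtree is a planning problem in its own right. Plans for these problems can be interleaved in any way, so it only remains to choose the interleaving that is best for the sink. For binary variables, unary operators and a polytree causal graph on $n$ nodes, this gives the following results:

- If the problem is solvable, then among the plans that change each variable at most $n$ times, there is one that maximizes the number of changes of all variables simultaneously.

- If the indegree is at most a constant $\kappa\ge1$, we can find such a plan, or determine that the problem is unsolvable, in $O(n^{\kappa+2})$ time after reading the input.

The cap of $n$ changes and the idea of maximizing the number of changes are both due to Brafman and Domshlak. Our contribution is the induction that turns these ideas directly into a plan. The proof relies on no outside result.

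Section 2 fixes the formalism, and Section 3 contains the whole proof. Section 4 compares it with earlier arguments, and Section 5 concludes.

## 2. Formalism and Causal Graphs

An instance $\Pi=\langle\mathcal V,\Lambda,Init,Goal\rangle$ consists of:

- a set $\mathcal V$ of $n\ge1$ variables with values in $\{0,1\}$;

- a set $\Lambda$ of operators. Each operator *flips* one variable from a specified value (its precondition) to the opposite value, and may require specified values of other variables (its prevail conditions);

- an initial state $Init$. We name the values so that every variable is initially $0$;

- a partial assignment $Goal$.

A *plan* is a sequence of operators that can be applied in order from $Init$ and ends in a state agreeing with $Goal$. We write $\#_v(P)$ for the number of flips of $v$ in a sequence $P$. After $P$ is executed from $Init$, the value of $v$ is $\#_v(P)\bmod 2$. The size of the input is denoted by $\|\Pi\|$.

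### 2.1 Causal Graphs

The causal graph (Knoblock, 1994) has node set $\mathcal V$. It has an edge $(w,v)$ whenever some operator flipping $v$ has a prevail condition on $w$. We then call $w$ a *parent* of $v$, and $v$ a *child* of $w$. Thus an operator flipping $v$ mentions only $v$ and parents of $v$. A *sink* is a variable without children. A *polytree* is a directed graph obtained by orienting the edges of a tree.

Suppose that $U\subseteq\mathcal V$ contains the parents of all its members. Keeping only the variables in $U$, the operators that flip them, and their goal values gives an instance $\Pi|U$. Its causal graph is the subgraph induced by $U$. Every plan for $\Pi$ *restricts* to a plan for $\Pi|U$ when all other operators are deleted, since the retained operators mention only variables in $U$ and the deleted ones change none of these.

### 2.2 Example

Consider four variables $a,b,c,v$, the goal $a=0$, $b=c=v=1$, and the following operators.

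| Variable | Flip | Prevail conditions |
|---|---|---|
| $a$ | $0\to1$ | none |
| $a$ | $1\to0$ | none |
| $b$ | $0\to1$ | none |
| $c$ | $0\to1$ | $a=1$ |
| $v$ | $0\to1$ | $a=1,\ b=0$ |
| $v$ | $1\to0$ | $a=0$ |

The causal graph is the polytree $c\leftarrow a\to v\leftarrow b$. Deleting the sink $v$ leaves two independent instances, on $\{a,c\}$ and on $\{b\}$.

## 3. Polytree Causal Graphs

Call a plan *$N$-bounded* if it flips each variable at most $N$ times. We first show that $n$-bounded plans suffice, and then show how to find one. The first step is the counting argument of Brafman and Domshlak (2003, Lemma 1), which we prove in full.

**Lemma 1** *Every solvable instance with a polytree causal graph on $n$ variables has an $n$-bounded plan.*

**Proof:** Let $P$ be a shortest plan. Between two consecutive flips of $v$, some child of $v$ is flipped. Otherwise no operator between the two flips mentions $v$, and deleting both leaves a shorter plan. Hence

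$$\#_v(P)\le 1+\sum_{u\text{ child of }v}\#_u(P).$$

The number $d(v)$ of directed paths starting at $v$, including the path of length zero, satisfies this recurrence with equality. By induction from the sinks, $\#_v(P)\le d(v)$. In a polytree these paths end at distinct nodes, so $d(v)\le n$. $\square$

Now let $v$ be a sink of the polytree, with parents $w_1,\dots,w_k$. Deleting $v$ leaves exactly $k$ subtrees $T_1,\dots,T_k$, where $w_i\in T_i$. The only edge joining $T_i$ to the rest of the graph is $(w_i,v)$, which points out of $T_i$. Therefore $\Pi|T_i$ is defined, and its causal graph is a polytree.

The procedure in Figure 1 recurses on these instances. The cap $N$ is the same in all calls. The recursion ends at instances with one variable, where $k=0$.

---

**Procedure** INTERLEAVE$(\Pi,N)$

1. **Recurse.** Choose a sink $v$, with parents $w_i$ and subtrees $T_i$ as above. For $1\le i\le k$, let $P_i=$ INTERLEAVE$(\Pi|T_i,N)$ and $m_i=\#_{w_i}(P_i)$. Fail if any of these calls fails.

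2. **Search.** Form a directed graph $H$ on the grid
$$\{0,\dots,N\}\times\{0,\dots,m_1\}\times\dots\times\{0,\dots,m_k\}.$$
A point $(x_0,\dots,x_k)$ *represents* the assignment $v=x_0\bmod2$ and $w_i=x_i\bmod 2$ for $1\le i\le k$. Each arc increases one coordinate by $1$, staying inside the grid.

   (a) All arcs that increase some $x_i$ with $i\ge1$ are present.

   (b) An arc that increases $x_0$ is present exactly when some operator flipping $v$ is applicable under the assignment represented by its tail. Label the arc with one such operator.

   Find the largest $t$ such that $Goal$ permits $v=t\bmod2$ and $H$ has a path from the origin to $(t,m_1,\dots,m_k)$. Fail if there is no such $t$.

3. **Interleave.** Follow this path. At an arc that increases $x_0$, output its label. At an arc that increases $x_i$ with $i\ge1$, output the next operators of $P_i$, up to and including its next flip of $w_i$. At the end of the path, output what remains of each $P_i$. Return the resulting sequence.

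---

Figure 1: The INTERLEAVE procedure.

**Lemma 2** *Let $\Pi$ have a polytree causal graph, and let $N\ge0$ be an integer.*

*(i) Any sequence returned by* INTERLEAVE$(\Pi,N)$ *is an $N$-bounded plan.*

*(ii) If $Q$ is any $N$-bounded plan, then* INTERLEAVE$(\Pi,N)$ *returns a sequence that flips every variable at least as often as $Q$ does.*

**Proof:** We use induction on the number of variables. For one variable we have $k=0$, and the argument below makes no use of the induction hypothesis.

(i) The returned sequence is an interleaving of $P_1,\dots,P_k$ with $t\le N$ flips of $v$. By induction, $P_i$ is an $N$-bounded plan for $\Pi|T_i$. Its operators mention only variables in $T_i$, and no other operator in the sequence changes these variables. So the operators of $P_i$ remain applicable and achieve the goal on $T_i$.

The output for an arc contains exactly one flip of a variable among $v,w_1,\dots,w_k$, namely the variable whose coordinate increases. At each point of the path, these variables therefore have the values that the point represents. By rule (b), every operator flipping $v$ is applicable when it is reached. Finally, $v$ ends with the value $t\bmod 2$, which $Goal$ permits.

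(ii) The plan $Q$ restricts to an $N$-bounded plan for each $\Pi|T_i$. By induction, all recursive calls succeed, and $P_i$ flips every variable of $T_i$ at least as often as $Q$ does. In particular, $m_i\ge\#_{w_i}(Q)$.

Execute $Q$, keeping count of the flips of $v,w_1,\dots,w_k$. The vector of counts stays inside the grid, and it always represents the current values of these variables. Each flip of $v$ in $Q$ uses an applicable operator, so the vector traces a path in $H$ from the origin to

$$(\#_v(Q),\ \#_{w_1}(Q),\dots,\#_{w_k}(Q)).$$

By rule (a), this path extends to $(\#_v(Q),m_1,\dots,m_k)$. Since $Q$ achieves the goal, step 2 succeeds with $t\ge\#_v(Q)$. The returned sequence flips $v$ exactly $t$ times and contains every $P_i$ in full, which proves the claim. $\square$

**Theorem 1** *Let $\Pi$ have $n$ binary variables, unary operators, and a polytree causal graph of indegree at most $\kappa$, where $\kappa\ge1$. In time $O(2^\kappa\|\Pi\|+\kappa n^{\kappa+2})$ one can find a plan of length at most $n^2$, or determine that $\Pi$ has no plan. In particular, plan existence and plan generation are polynomial for every fixed $\kappa$.*

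**Proof:** By Lemmas 1 and 2, INTERLEAVE$(\Pi,n)$ returns an $n$-bounded plan if $\Pi$ is solvable, and fails otherwise.

For the running time, first tabulate an applicable operator, if there is one, for each variable and each assignment to it and its parents. This takes $O(2^\kappa\|\Pi\|)$ time. There are at most $n$ calls, because each deletes a different variable. Since $k<n$, the grid of a call has at most $(n+1)^{k+1}\le 3n^{\kappa+1}$ points, each with at most $\kappa+1$ outgoing arcs. One breadth-first search therefore carries out step 2 in $O(\kappa n^{\kappa+1})$ time. Splitting the tree and copying at most $n^2$ operator names take a further $O(n^2)$ time per call. $\square$

The theorem also covers disjoint unions of polytrees: solve the components separately and concatenate their plans.

To illustrate the procedure, take the example of Section 2.2 with $N=4$, and write each flip as the name of its variable. After $v$ is deleted, the recursive calls can return $P_1=a\,c\,a\,a\,a$ and $P_2=b$. Step 2 finds $t=3$, for instance along the path whose arcs flip $a\,v\,a\,v\,a\,v\,a\,b$. Step 3 then outputs

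$$a\ v\ c\ a\ v\ a\ v\ a\ b.$$

The search for $v$ never considers $c$, although both depend on $a$. The flip of $c$ simply keeps its place inside $P_1$.

Brafman and Domshlak phrase their Theorem 1 as the correctness of a solvability test, FORWARD-CHECK, that proceeds from parents to children. The corresponding statement for our grid follows at once. Put $N=n$. In topological order, define $m(v)$ to be the number $t$ of step 2, computed with $m_i=m(w_i)$. Leave $m(v)$ undefined if there is no such $t$ or if some $m(w_i)$ is undefined.

**Corollary 1** *An instance with a polytree causal graph, of any indegree, is solvable if and only if $m(v)$ is defined for every $v$. In that case a single plan flips every variable $v$ exactly $m(v)$ times.*

**Proof:** Interleaving preserves the number of flips of each variable. Hence the number $m_i$ in step 1 is the number $t$ found earlier for $w_i$. It follows that INTERLEAVE$(\Pi,n)$ computes the numbers $m(v)$ in a topological order, and fails exactly when it meets an undefined one. Now apply Lemmas 1 and 2. $\square$

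## 4. Connection with Related Work

We compare the proof first with the original one, then with later results that imply the same tractability statement, and finally with earlier uses of interleaving.

### 4.1 The Original Proof

After bounding the number of flips, Brafman and Domshlak (2003) expand the operators so that each specifies all parents. For every variable with parents they build three successive graphs, and a longest path in the last one gives the schedule of that variable. Our grid is an ordinary product construction that serves the same purpose.

The main difference lies in what comes next. They define a partial-order planner, POP-PCG, and prove four facts about it (their Lemma 2 and Appendix B): every subgoal has an achiever, no causal link is threatened, the ordering constraints are consistent, and the agenda empties in polynomial time. Consistency is proved by following two hypothetical chains of operators along an undirected path, with cases for the directions of its edges.

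Here part (i) of Lemma 2 replaces all four facts. The saving comes from letting $P_i$ cover the whole subtree $T_i$, including variables that are not ancestors of $v$. The demands of all other children of $w_i$ are already met inside $P_i$, and interleaving never reorders $P_i$.

POP-PCG also has a step aimed at avoiding redundant flips. Our procedure has none, and its plans are generally not irreducible. Like the original Theorem 1 and Lemma 2, our statements concern solvability and valid plans.

### 4.2 Stronger Results and Factored Planning

Katz and Domshlak (2008) prove that even cost-optimal planning is polynomial for the class of Theorem 1 with fixed $\kappa$. They compile the instance into a tractable constraint optimization problem, whose solutions must then be shown to correspond to plans.

Giménez and Jonsson (2009, 2012) replace the bound on the indegree by a bound on the number of prevail conditions per operator. They build on the equivalence between plan generation and determining how often each variable can change, of which Corollary 1 is a version. Both lines of work go beyond the theorem considered here, and we do not reprove their results. With neither bound, plan existence on polytrees is NP-complete (Giménez & Jonsson, 2008).

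Factored planning provides general methods for combining local plans along a tree (Brafman & Domshlak, 2006; Fabre, Jezequel, Haslum, & Thiébaux, 2010). These methods keep sets of candidate local plans, represented by constraints or automata, and make them agree. By Lemma 2(ii), one plan per subproblem is enough in our setting.

### 4.3 Earlier Interleaving Arguments

Boutilier, Brafman, Hoos, and Poole (1999, Section 4.4) already remark that, in a singly connected preference network, the parents of a variable pass through their values independently.

The closest argument to ours that we know is due to Bigot, Fargier, Mengin, and Zanuttini (2013, Propositions 2 and 3). It concerns CP-nets in which every variable has at most one parent. They insert the flips of a variable into a sequence for its ancestors, and then merge the sequences of different branches in a separate step. Jonsson (2009) builds macros for a variable from those of its parents, for causal graphs whose transitive reduction is an inverted tree.

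Recursion on the subtrees left by a sink handles several parents and several children in the same step. To our knowledge, the polytree theorem has not been proved in this way before.

## 5. Summary and Future Work

The tractability of unary propositional planning on polytrees of bounded indegree follows from a count of flips and one induction. Each hypothesis has a clear role. Binary domains ensure that the history of a variable is determined by its number of flips. The polytree structure bounds the number of flips needed and separates the parents of a sink. The indegree bound affects only the running time.

The proof of Lemma 2 does not depend on how the path in step 2 is found. Any faster method for this problem, which involves just one variable and its parents, can be substituted without a new correctness argument. Finding such methods for restricted operator sets is a natural next step.

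## References

Bigot, D., Fargier, H., Mengin, J., & Zanuttini, B. (2013). Probabilistic conditional preference networks. In *Proceedings of UAI*. arXiv:1309.6817.

Boutilier, C., Brafman, R. I., Hoos, H. H., & Poole, D. (1999). Reasoning with conditional ceteris paribus preference statements. In *Proceedings of UAI*. arXiv:1301.6681.

Brafman, R. I., & Domshlak, C. (2003). Structure and complexity in planning with unary operators. *Journal of Artificial Intelligence Research, 18*, 315–349. arXiv:1106.5256.

Brafman, R. I., & Domshlak, C. (2006). Factored planning: How, when, and when not. In *Proceedings of AAAI*.

Bylander, T. (1994). The computational complexity of propositional STRIPS planning. *Artificial Intelligence, 69*, 165–204.

Fabre, E., Jezequel, L., Haslum, P., & Thiébaux, S. (2010). Cost-optimal factored planning: Promises and pitfalls. In *Proceedings of ICAPS*.

Giménez, O., & Jonsson, A. (2008). The complexity of planning problems with simple causal graphs. *Journal of Artificial Intelligence Research, 31*, 319–351. arXiv:1111.0056.

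Giménez, O., & Jonsson, A. (2009). The influence of k-dependence on the complexity of planning. In *Proceedings of ICAPS*.

Giménez, O., & Jonsson, A. (2012). The influence of k-dependence on the complexity of planning. *Artificial Intelligence, 177–179*, 25–45.

Jonsson, A. (2009). The role of macros in tractable planning. *Journal of Artificial Intelligence Research, 36*, 471–511. arXiv:1401.3486.

Katz, M., & Domshlak, C. (2008). New islands of tractability of cost-optimal planning. *Journal of Artificial Intelligence Research, 32*, 203–288.

Knoblock, C. A. (1994). Automatically generating abstractions for planning. *Artificial Intelligence, 68*, 243–302.
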